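# Networks on Which Gradient-Descent Mode Scheduling Is a Global Method for Band and Peak Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-insertion algorithms for switched-mode systems are known to approach stationarity. This paper determines the interconnection structures on which they are global methods for two problems: keeping the outputs within time-varying bands, and minimizing the peak tracking error. The systems are nonlinear and possibly time dependent, have locally Lipschitz Jacobians, and are affine in independent finite-valued inputs. The mode sequence is unconstrained.

Suppose that the signed network of the system consists of chains without negative feedback loops, with each input and output attached to a single end node. Then, for strictly feasible bands and from any starting point, the largest violation after $j$ insertions is $O(1/j)$. Moreover, the maximum principle is sufficient for global minimality of the peak error. Conversely, every other network carries a time-dependent system with spurious local minima for both problems.

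The positive results also hold for single-input systems in Hessenberg form, with the last state as output, when the Lipschitz constant times the horizon is less than $\pi$. This constant is sharp.

**Key Words.** Switched-mode systems, mode insertion, global optimality, signed networks, total positivity.

## 1. Introduction

The schedule of a switched-mode system consists of a sequence of modes and a vector of switching times. Axelsson, Wardi, Egerstedt, and Verriest (Ref. 1) optimize it by alternating two operations: adjusting the switching times, and inserting a mode where the insertion gradient of Ref. 2 is most negative. They prove that the least insertion gradient tends to zero. Their method avoids a search over exponentially many sequences by settling for stationarity, and for a global minimum they suggest restarts. Later algorithms (Refs. 3-5) change the update or admit constraints, but their guarantees also concern stationarity.

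This leaves a basic question open. If the algorithm stalls at a schedule that misses the specification, is the specification unattainable, or was the starting point poor? The question arises already for the two tanks in the example of Ref. 1. Flow laws are rarely known exactly, so a useful answer should depend only on how the components are connected.

Known global results rest on other hypotheses. Classical sufficiency theorems require convexity (Ref. 6). Results for monotone systems require convex dynamics, or monotone objectives and constraints (Refs. 7-8), whereas a band pushes an output up at some times and down at others. For feedback-linearizable systems, Ref. 9 proves global convergence in discrete time, and Ref. 10 gives conditions under which stationary controls are stabilizing. Both use unconstrained inputs, while the inputs of a switched system are bounded.

We answer the question for band tracking and peak tracking. A signed network is free of spurious local minima, for all time-dependent nonlinearities compatible with it, if and only if it is a *chain network* in the sense of Definition 3.2. For bands, this statement assumes that some schedule meets them strictly. On chain networks the algorithm of Ref. 1, with a small change in its step-size test, drives the violation to zero at the rate $1/j$. The state dimension and the horizon are arbitrary, and the dynamics need not be convex. We also find the sharp horizon up to which this holds for single-input Hessenberg systems, whose feedback connections may have any signs. We know of no earlier characterization of this kind. The choice of criterion matters: for least-squares tracking, even one node can have a spurious minimum (Section 6).

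Several tools come from earlier work. The total positivity of tridiagonal systems is due to Karlin and McGregor and to Schwarz (Refs. 11-12). Its application to differences of nonlinear trajectories is familiar from stability theory (Ref. 13). Deducing signs of solutions from signs of minors is a basic idea of oriented matroid theory (Ref. 14), and has been used for injectivity and for linear programming (Refs. 15-16). Sign conditions under which local best approximations are global appear in nonlinear Chebyshev approximation (Ref. 17). We also use a form of Pólya's factorization (Ref. 18) and a variant of the sliding-token puzzles of Ref. 19.

Section 2 isolates the finite-dimensional principle behind the results, and Section 3 formulates the problem. Section 4 proves global convergence, and Section 5 proves the converse. Section 6 discusses examples, and Section 7 concludes.

## 2. Conceptual Framework for Global Convergence

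Let a matrix $S$ describe the first-order response of finitely many output samples to changes in finitely many input samples. Stationarity is a statement about $S$. The response to a large change is described by another matrix, $\tilde S$. The two may be far apart, and we ask only for the following relation between them.

**Definition 2.1.** Two real matrices of the same size are *sign-equivalent* if corresponding square minors, of every order, have the same sign in $\{-,0,+\}$.

**Proposition 2.1.** If $S$ and $\tilde S$ are sign-equivalent, there are no vectors $w$ and $g$ such that

$$w_i(S^Tg)_i\ge 0\ \text{ for all } i,\qquad g_j(\tilde Sw)_j<0\ \text{ for all } j. \tag{1}$$

*Proof.* Suppose that (1) holds. The nonzero vector $(w,\tilde Sw)$ lies in the kernel of $[\tilde S,-I]$. Call a nonzero vector of a subspace *elementary* if its support is minimal. By Ref. 14, every nonzero vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign.

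The support of an elementary vector is a minimal dependent set of columns. It is therefore contained in a column basis together with one further column. By Cramer's rule, the entries of the vector on these columns are a common multiple of signed maximal minors of $[\tilde S,-I]$. Up to fixed signs, these are minors of $\tilde S$ or equal to 1. The same formula with $S$ in place of $\tilde S$ gives a vector in the kernel of $[S,-I]$ with the same signs.

Adding these vectors involves no cancellation. We obtain a vector $(w',Sw')$ with the signs of $(w,\tilde Sw)$. Then (1) gives $0\le w'^TS^Tg=g^TSw'<0$, a contradiction. □

Below, $g$ represents the gradient of the cost with respect to the outputs. The first half of (1) will express stationarity. The second half will say that a competitor improves every output sample that matters.

## 3. Problem Formulation

Consider, on $[0,T]$, the system

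$$\dot x=f_u(x,t):=f(x,t)+B(x,t)u,\qquad x(0)=x_0\in R^n,\qquad y=Cx\in R^q. \tag{2}$$

The input takes values in $U=U_1\times\dots\times U_m$, where each $U_k\subset R$ is finite. The modal functions are $f_v$, $v\in U$. A *schedule* $\xi$ is a finite sequence of modes with ordered, possibly coincident, switching times. It defines a piecewise constant input $u$. Every mode sequence is allowed. The cost is $J=\int_0^TL(y,t)\,dt$.

**Assumption 3.1.** The functions $f$ and $B$ are differentiable in $x$ and grow at most linearly in $x$, uniformly in $t$. The function $L$ is differentiable in $y$. These three functions and their indicated derivatives are Lipschitz, jointly in their arguments, on bounded sets.

A *relaxed control* is a measurable function with values in the box $\operatorname{conv}U$. We use the following standard facts (Ref. 20). The relaxed controls form a weak-star sequentially compact set in which the schedules are dense. Their trajectories have a common bound and a common Lipschitz constant. Weak-star convergence of controls implies uniform convergence of the trajectories and of the transition matrices defined next.

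Given a relaxed control $u$ with trajectory $x$, let $X(t,s)$ be the transition matrix of $A(t):=\partial_xf_{u(t)}(x(t),t)$. Set

$$G(t,s):=CX(t,s)B(x(s),s)\ \text{ if } s<t,\qquad G(t,s):=0\ \text{ otherwise}. \tag{3}$$

For an $R^q$-valued measure $\nu$ on $[0,T]$, let $\|\nu\|$ be the sum of the total variations of its components, and define

$$\varphi(s):=\int G(t,s)^Td\nu(t),\qquad D(u,\nu):=\operatorname*{ess\,inf}_{s}\ \min_{v\in U}\ \varphi(s)^T(v-u(s))\le0. \tag{4}$$

The equality $D(u,\nu)=0$ is the minimum condition in Pontryagin's principle with multiplier $\nu$.

For a schedule and the cost $J$, take $d\nu=L_y^Tdt$. Then $\varphi=B^Tp$, where

$$\dot p=-A^Tp-C^TL_y^T,\qquad p(T)=0.$$

The insertion gradient of mode $v$ at time $t$ is $D_{v,t}(\xi)=\varphi(t)^T(v-u(t))$, and $D(\xi):=D(u,\nu)$ is the optimality function of Ref. 1.

Call $\xi$ a *Kuhn-Tucker schedule* if its switching times form a Kuhn-Tucker point of $J$ for its mode sequence. At such a schedule $D_{v,t}$ is continuous in $t$ (see Lemma 4.1), so its minimum is attained.

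**Algorithm 3.1.**

*Data:* A Kuhn-Tucker schedule $\xi_0$ and constants $\alpha,\beta\in(0,1)$. Set $j=0$.

*Step 1:* If $D(\xi_j)=0$, stop. Otherwise choose $(v,t)$ with $D_{v,t}(\xi_j)=D(\xi_j)$.

*Step 2:* For $\lambda=1,\beta,\beta^2,\dots$, overwrite $\xi_j$ by the mode $v$ on $I=[t-\lambda,t+\lambda]\cap[0,T]$. Accept the first resulting schedule whose cost is at most $J(\xi_j)+\alpha|I|D(\xi_j)$.

*Step 3:* Adjust its switching times to obtain a Kuhn-Tucker schedule $\xi_{j+1}$ of no greater cost. Increase $j$ and go to Step 1.

**Remark 3.1.** This is the algorithm of Ref. 1 with its Procedure 4.1 and geometric step sizes. The test in Step 2 differs from the original only when the interval is cut off by $0$ or $T$. As in Ref. 1, computations are assumed exact.

We consider two problems. In *band tracking*, Lipschitz functions $\underline r_l<\overline r_l$ are given for $l=1,\dots,q$. The signed violation and the cost are

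$$d_l:=(y_l-\overline r_l)^+-(\underline r_l-y_l)^+,\qquad J:=\tfrac12\int_0^T|d(t)|^2dt. \tag{5}$$

The bands are *strictly feasible* if some schedule satisfies $\underline r_l<y_l<\overline r_l$ on $[0,T]$ for every $l$.

In *peak tracking*, a Lipschitz reference $r$ is given, and the criterion is

$$E:=\max_{l,t}|y_l(t)-r_l(t)|. \tag{6}$$

Its infimum $E^*$ over the schedules is its minimum over the relaxed controls.

For either criterion, a schedule is a *local minimizer* if no schedule with a sufficiently close state trajectory, in the uniform norm, has a smaller value. Competitors may have any number of switchings. A local minimizer is *spurious* if its value exceeds the infimum.

**Definition 3.1.** A *network* is a directed graph whose vertices are $m$ inputs, $n$ nodes, and $q$ outputs, and whose edges carry signs. An edge goes from an input to a node, from a node to a different node, or from a node to an output. Every vertex is required to lie on a directed walk from an input to an output.

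The system (2) *conforms* to the network if it satisfies Assumption 3.1, each $B_{ik}$ depends only on $(x_i,t)$, and

$$B_{ik},\qquad \partial f_j/\partial x_i\ \ (i\ne j),\qquad C_{li}$$

have everywhere the strict signs of the edges $k\to i$, $i\to j$, and $i\to l$, respectively, and vanish identically when the edge is absent. Here $f_j$ is the $j$th component of $f$. The derivatives $\partial f_i/\partial x_i$ are unrestricted.

The requirement on walks only removes vertices that the schedule cannot affect or that cannot affect the outputs.

**Definition 3.2.** A network is a *chain network* if:

(C1) each input and each output has exactly one edge;

(C2) with directions ignored and opposite edges merged, the nodes form disjoint paths, possibly single nodes, and inputs and outputs are attached only to ends of these paths;

(C3) opposite edges $i\to j$ and $j\to i$ have the same sign.

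A link of a chain may be one-way or two-way. Either end may carry inputs, outputs, or both.

**Definition 3.3.** The system (2) is a *Hessenberg system with constant $\Lambda$* if it satisfies Assumption 3.1 and:

(H1) $m=q=1$, $B=b(x,t)e_1$ for a scalar function $b$, and $y=x_n$;

(H2) $\partial f_j/\partial x_i\equiv0$ for $i<j-1$, and $\partial f_{i+1}/\partial x_i$ never vanishes;

(H3) the Euclidean operator norm of $\partial_xf_v$ is at most $\Lambda$, for all $v\in U$ and all $t$, on a closed convex set containing all trajectories.

With $x=(y^{(n-1)},\dots,y)$, this form includes the equations $y^{(n)}=a(x,t)+b(x,t)u$, and thus the normal form of single-input feedback-linearizable systems.

## 4. Convergence Analysis

The analysis has three steps.

*Step 1.* We quantify the sufficient descent of Algorithm 3.1.

*Step 2.* We show that, in the two classes just defined, the exact and linearized responses have sign-equivalent samples.

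*Step 3.* We deduce that $|D|$ cannot be small while a competitor improves all the relevant outputs.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on the problem data and on $\alpha,\beta$, but not on the controls or the number of switchings. The first lemma adapts the argument of Ref. 1.

**Lemma 4.1.** Algorithm 3.1 satisfies $J(\xi_{j+1})\le J(\xi_j)-cD(\xi_j)^2$.

*Proof.* Overwrite any schedule $\xi$ by $v$ on an interval $I$, and call the result $\xi'$. By Gronwall's inequality, the change $z$ of the state satisfies $\|z\|_\infty\le K|I|$. Moreover,

$$\dot z=Az+B(v-u)1_I+O(|z|^2+|z|1_I).$$

Expanding $L$ and integrating $\frac{d}{dt}(p^Tz)$ gives

$$\Big|J(\xi')-J(\xi)-\int_ID_{v,s}(\xi)\,ds\Big|\le K|I|^2. \tag{7}$$

Now let $\xi$ be a Kuhn-Tucker schedule, and set $H(s)=p(s)^Tf_{u(s)}(x(s),s)$. A group of coincident switching times at $\tau\in(0,T)$ can be moved in either direction. The derivative of $J$ under this motion is $H(\tau^-)-H(\tau^+)$, which must therefore vanish. Between switchings, $H$ has a Lipschitz constant independent of $\xi$. Hence $D_{v,s}=p^Tf_v-H$ has such a constant on all of $[0,T]$.

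In Step 2, (7) now gives $J(\xi')-J(\xi)\le|I|D(\xi)+K|I|^2$. The test is passed whenever $2K\lambda\le(1-\alpha)|D(\xi)|$. Since $|D|$ is bounded and $|I|\ge\min\{\lambda,T\}$, the accepted interval has $|I|\ge c|D(\xi)|$. □

Let $u,\tilde u$ be relaxed controls with trajectories $x,\tilde x$. Their difference $z=\tilde x-x$ satisfies exactly

$$\dot z=\tilde Az+B(x,t)(\tilde u-u),\qquad \tilde A(t):=\int_0^1\partial_xf_{\tilde u(t)}(x+\theta z,t)\,d\theta.$$

Define $\tilde G$ by (3), using the transition matrix of $\tilde A$ and the same factor $B(x(s),s)$. Then

$$\tilde y(t)-y(t)=\int_0^T\tilde G(t,s)(\tilde u(s)-u(s))\,ds. \tag{8}$$

An *input event* $(k_i,s_i)$ consists of an input index and a time. An *output event* $(l_j,t_j)$ consists of an output index and a time. Finite lists of events, with $s_i\ne t_j$ for all $i,j$, define the sampled matrices

$$S_{ji}=G_{l_jk_i}(t_j,s_i),\qquad \tilde S_{ji}=\tilde G_{l_jk_i}(t_j,s_i). \tag{9}$$

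**Definition 4.1.** The system is *sign-rigid* if $S$ and $\tilde S$ are sign-equivalent for all $u,\tilde u$ and all such lists.

**Lemma 4.2.** Let $A(t)$ be bounded, measurable, and tridiagonal. Suppose that each off-diagonal entry is either identically zero or bounded below by a positive constant. For $1\le i,j\le\kappa$, fix $a_i,b_j\in\{1,n\}$ and times $s_i\ne t_j$. Let $W_{ji}=X(t_j,s_i)_{b_ja_i}$ if $s_i<t_j$, and $W_{ji}=0$ otherwise. Then the sign of $\det W$, in $\{-,0,+\}$, depends on $A$ only through the set of its nonzero off-diagonal entries.

*Proof.* Adjoin basis vectors $e_{n+1},\dots,e_{n+\kappa}$ to $R^n$. Go through the events in order of time, breaking ties in a fixed way. Carry along an element $\omega$ of the exterior algebra of $R^{n+\kappa}$, initially $1$, and update it as follows.

- Between events, apply the transition matrix to every factor of $\omega$, leaving the new basis vectors fixed.
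- At $s_i$, replace $\omega$ by $e_{a_i}\wedge\omega$.
- At $t_j$, apply $\zeta\mapsto\zeta+\zeta_{b_j}e_{n+j}$ to every factor.

At the end, $\omega$ is a product of $\kappa$ vectors. The one created at $s_i$ has coordinate $W_{ji}$ along $e_{n+j}$. The coefficient of $e_{n+1}\wedge\dots\wedge e_{n+\kappa}$ is thus $\pm\det W$.

The operation at $t_j$ sends $\omega$ to $\omega+e_{n+j}\wedge\iota_{b_j}\omega$, where $\iota_b$ is contraction with the $b$th coordinate. Since $e_{n+j}$ arises nowhere else, only the second term contributes to this coefficient. Consequently, up to a sign determined by the order of the events, $\det W$ is obtained from $1$ by successively applying the operators

$$e_a\wedge(\cdot),\qquad \iota_b,\qquad \textstyle\bigwedge^kX(t,s)$$

in the exterior algebra of $R^n$.

Use the basis $e_I=e_{i_1}\wedge\dots\wedge e_{i_k}$, $i_1<\dots<i_k$. Because $a,b\in\{1,n\}$, each of the first two operators is a zero-one matrix times a sign that depends only on the end used and on the degree $k$.

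The third operator is the transition matrix of the additive compound $A^{[k]}$. Replacing a factor $e_i$ by $e_{i\pm1}$ either gives zero or preserves the order of the factors. Hence the off-diagonal entries of $A^{[k]}$ are zeros or off-diagonal entries of $A$. Add a large multiple of the identity to $A^{[k]}$, which only rescales the transition matrix, and expand in the Peano-Baker series. All terms are nonnegative. For $t>s$, the $(I,I')$ entry is positive exactly when $I=I'$ or $I$ can be reached from $I'$ through nonzero off-diagonal entries.

Up to a fixed sign, $\det W$ is therefore a product of nonnegative matrices with fixed zero patterns. □

**Lemma 4.3.** The following systems are sign-rigid:

(i) every system conforming to a chain network, for every $T$;

(ii) every Hessenberg system with $\Lambda T<\pi$.

*Proof.* In both cases each column of $B$ and each row of $C$ involves a single coordinate. Their scalar factors are the same in $S$ and $\tilde S$, so we may ignore them. A square submatrix of a sampled matrix is again a sampled matrix, so it suffices to compare determinants.

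(i) Different paths do not interact. After grouping the events by path, the determinant vanishes if some block is not square. Otherwise it is the product of the determinants of the blocks, up to a fixed sign. We may thus consider one path, numbered consecutively.

By (C3), changing the signs of suitable coordinates makes all edges between nodes positive. The trajectories are bounded, so the corresponding entries of both $A$ and $\tilde A$ are bounded away from zero. Lemma 4.2 applies to both with the same zero pattern.

(ii) We reduce $A$ to a one-way chain. The same argument applies to $\tilde A$.

Put $Y(t)=X(t,T/2)$. For $\zeta\ne0$, the unit vector $Y(t)\zeta/|Y(t)\zeta|$ moves with speed at most $\Lambda$. Its angle with $\zeta$ is at most $\Lambda T/2<\pi/2$, so $\zeta^TY(t)\zeta>0$. All principal submatrices of $Y(t)$ are therefore nonsingular.

Gaussian elimination gives $Y=MZ$, where $M$ is upper triangular with unit diagonal and $Z$ is lower triangular and invertible. Both factors are Lipschitz in $t$. Define

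$$A^\circ:=\dot ZZ^{-1}=M^{-1}AM-M^{-1}\dot M.$$

The first expression is lower triangular. The second vanishes below the subdiagonal and has the same subdiagonal as $A$. Thus $A^\circ$ is bounded and lower bidiagonal, and its subdiagonal entries have the signs of $\partial f_{i+1}/\partial x_i$ and are bounded away from zero.

Its transition matrix satisfies $X(t,s)=M(t)X^\circ(t,s)M(s)^{-1}$. Since $e_n^TM=e_n^T$ and $M^{-1}e_1=e_1$, we have $X_{n1}=X^\circ_{n1}$. Now argue as in (i). □

Say that $\tilde u$ *improves on $u$ by $\rho$ along $\nu$* if, for every $l$, the positive part $\nu_l^+$ is carried by $\{\tilde y_l-y_l\le-\rho\}$ and the negative part $\nu_l^-$ is carried by $\{\tilde y_l-y_l\ge\rho\}$. The next lemma is the central one. It allows singular arcs and infinitely many switchings.

**Lemma 4.4.** Let the system be sign-rigid, and let $\nu\ne0$ and $\rho>0$. If some relaxed control improves on $u$ by $\rho$ along $\nu$, then $D(u,\nu)<0$.

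*Proof.* Let $\tilde u$ be such a control, and suppose that $D(u,\nu)=0$. Since $\operatorname{conv}U$ is a box,

$$\varphi_k(s)(\tilde u_k(s)-u_k(s))\ge0\quad\text{for every } k \text{ and almost every } s. \tag{10}$$

We first sample the inputs. Divide $[0,T]$ into short intervals. For each interval and each $k$, consider the subset where $\tilde u_k-u_k$ is positive and the subset where it is negative. Enumerate those of positive measure by $i$, with input indices $k_i$. There is at least one, since $\tilde y\ne y$.

In the $i$th subset, choose a point $s_i$ at which (10) holds and which is not an atom of $\nu$. Let $w_i$ be the integral of $\tilde u_{k_i}-u_{k_i}$ over that subset. Then

$$w_i\varphi_{k_i}(s_i)\ge0. \tag{11}$$

The kernel $\tilde G$ is bounded, and is uniformly continuous on each side of the diagonal. By (8), a sufficiently fine division therefore gives

$$\Big|\sum_i\tilde G_{lk_i}(t,s_i)w_i-(\tilde y_l-y_l)(t)\Big|<\rho\quad\text{for all } l,t. \tag{12}$$

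We next sample the outputs. The measures $\nu_l^\pm/\|\nu\|$ together form a probability measure on triples $(l,t,\varepsilon)$, with $\varepsilon=\pm1$. It is carried by the triples with

$$\varepsilon(\tilde y_l-y_l)(t)\le-\rho,\qquad t\notin\{s_i\}. \tag{13}$$

By (4), the vector $(\varphi_{k_i}(s_i))_i/\|\nu\|$ is the mean of the bounded vector $\varepsilon\,(G_{lk_i}(t,s_i))_i$ under this measure. In finite dimension, a mean lies in the convex hull of the values taken on any set of full measure. Hence there are finitely many triples $(l_j,t_j,\varepsilon_j)$ satisfying (13), and nonzero numbers $g_j$ of sign $\varepsilon_j$, such that

$$(S^Tg)_i=\varphi_{k_i}(s_i)\quad\text{for all } i.$$

Now (11) gives the first half of (1), and (12)-(13) give the second. This contradicts Proposition 2.1. □

**Lemma 4.5.** Let the system be sign-rigid. For every $\rho>0$ there is $c_\rho>0$ such that

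$$|D(u,\nu)|\ge c_\rho\|\nu\| \tag{14}$$

whenever some relaxed control improves on $u$ by $\rho$ along $\nu$.

*Proof.* Otherwise there are $u_j,\tilde u_j,\nu_j$ related in this way, with $\|\nu_j\|=1$ and $D(u_j,\nu_j)\to0$. Pass to a subsequence on which $u_j$, $\tilde u_j$, and each $\nu_{j,l}^\pm$ converge in the weak-star sense. Call the limits $u$, $\tilde u$, and $\nu_l^\pm$.

The limit measures have total mass 1. Since the outputs converge uniformly, $\nu_l^\pm$ is carried by $\{\pm(\tilde y_l-y_l)\le-\rho\}$. These two sets are disjoint. Thus $\nu:=\nu^+-\nu^-$ is nonzero, and $\tilde u$ improves on $u$ by $\rho$ along $\nu$.

The kernels $G_j$ converge uniformly to $G$, and $G(\cdot,s)$ is continuous except at $s$. Hence $\varphi_j(s)\to\varphi(s)$ whenever $s$ is not an atom of $\nu$. By bounded convergence, $\varphi_j\to\varphi$ in $L^1$. For every relaxed control $v$, it follows that

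$$\int_0^T\varphi^T(v-u)\,ds=\lim_j\int_0^T\varphi_j^T(v-u_j)\,ds\ge\lim_jT\,D(u_j,\nu_j)=0.$$

Choosing $v(s)$ to minimize $\varphi(s)^Tv$ gives $D(u,\nu)=0$, contrary to Lemma 4.4. □

**Theorem 4.1.** Let the system conform to a chain network, or be a Hessenberg system with $\Lambda T<\pi$. Let the bands be strictly feasible, and let $J$ be given by (5).

(i) Every schedule satisfies $|D(\xi)|\ge cJ(\xi)^{2/3}$. Every schedule with $D(\xi)=0$, and every local minimizer, meets the bands.

(ii) If Algorithm 3.1 stops, it does so at a schedule that meets the bands. Every iterate $\xi_j$ with $j\ge1$ satisfies

$$J(\xi_j)\le K/j^3,\qquad \max_{l,t}|d_l(t)|\le K/j, \tag{15}$$

where $K$ is independent of $\xi_0$.

*Proof.* A strictly feasible schedule stays at some distance $\rho>0$ from the edges of the bands. It improves on any $\xi$ by $\rho$ along the measure with density $L_y^T=d$. Lemmas 4.3 and 4.5 give $|D(\xi)|\ge c_\rho\|d\|_1$.

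Put $d_{\max}=\max_{l,t}|d_l(t)|$. The functions $d_l$ have a common bound and a common Lipschitz constant. Some $|d_l|$ is therefore at least $d_{\max}/2$ on an interval of length at least $c\,d_{\max}$. Consequently,

$$\|d\|_1\ge c\,d_{\max}^2,\qquad J\ge c\,d_{\max}^3,\qquad J\le\tfrac12d_{\max}\|d\|_1\le K\|d\|_1^{3/2}. \tag{16}$$

This proves the inequality in (i). A local minimizer has $D=0$ by (7), so the rest of (i) follows, as does the assertion on stopping.

Write $J_j=J(\xi_j)$. Lemma 4.1 and (i) give $J_{j+1}\le J_j-cJ_j^{4/3}$. As long as $J_{j+1}>0$, this implies

$$J_{j+1}^{-1/3}\ge J_j^{-1/3}+c/3.$$

Summing proves the first bound in (15). The second follows from (16). □

**Remark 4.1.** To meet the bands exactly, run the algorithm on slightly narrower bands that are still strictly feasible. By (15), the original bands are met after a finite number of insertions, bounded independently of $\xi_0$. The constant $c_\rho$ comes from compactness, and we do not estimate its dependence on $\rho$, $n$, or $T$.

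**Theorem 4.2.** Let the system conform to a chain network, or be a Hessenberg system with $\Lambda T<\pi$. Let $r$ be any Lipschitz reference.

(i) Suppose that a relaxed control $u$ satisfies the maximum principle for (6): there is $\nu\ne0$ with $D(u,\nu)=0$ and with $\nu_l^\pm$ carried by $\{y_l-r_l=\pm E(u)\}$. Then $E(u)=E^*$.

(ii) The criterion $E$ has no spurious local minimizer.

(iii) For $\gamma=1,2,\dots$, run Algorithm 3.1, from any Kuhn-Tucker schedule, on

$$J_\gamma=\sum_l\int_0^T\cosh\big(\gamma(y_l-r_l)\big)\,dt$$

until $|D|\le J_\gamma$. Each run is finite, and the resulting schedules $\xi^\gamma$ satisfy $E(\xi^\gamma)\to E^*$.

*Proof.* (i) If $E(u)>E^*$, an optimal relaxed control improves on $u$ by $E(u)-E^*$ along $\nu$. This contradicts Lemma 4.4.

(ii) Let $u$ be a local minimizer with $E(u)>0$. By density, it is also a local minimizer among relaxed controls. Let $\Omega$ be the compact set of triples $(l,t,\varepsilon)$ with $\varepsilon(y_l-r_l)(t)=E(u)$. For a relaxed control $v$, the output of $u+\theta(v-u)$ is $y+\theta y^v+O(\theta^2)$, where

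$$y^v(t)=\int_0^TG(t,s)(v(s)-u(s))\,ds.$$

The function $\varepsilon y_l^v(t)$ cannot be negative throughout $\Omega$, since $E$ would then decrease for small $\theta>0$. These functions thus form a convex subset of $C(\Omega)$ that misses the open cone of negative functions. Separation gives a probability measure on $\Omega$ under which they all have nonnegative mean. Attaching the signs $\varepsilon$ to this measure yields a multiplier $\nu$ as in (i).

(iii) Each run is finite by Lemma 4.1, because $J_\gamma\ge T$. Suppose that $E(\xi^\gamma)\ge E^*+3\rho$ along a subsequence, with $\rho>0$.

The multiplier of $J_\gamma$ has densities $\gamma\sinh(\gamma(y_l-r_l))$. Split it as $\nu'+\nu''$, where $\nu_l'$ is the restriction to $\{|y_l-r_l|\ge E^*+\rho\}$. An optimal relaxed control improves on $\xi^\gamma$ by $\rho$ along $\nu'$. Since the tracking errors are uniformly Lipschitz,

$$\|\nu'\|\ge c\gamma\sinh\big(\gamma(E^*+2\rho)\big),\qquad \|\nu''\|\le qT\gamma\sinh\big(\gamma(E^*+\rho)\big),$$

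with $c$ independent of $\gamma$. Also, $\cosh\le1+|\sinh|$ gives

$$J_\gamma\le qT+(\|\nu'\|+\|\nu''\|)/\gamma.$$

Thus both $\|\nu''\|$ and $J_\gamma$ are $o(\|\nu'\|)$. By (4), $D(u,\cdot)$ is Lipschitz with a constant $K$ depending only on the system. Lemma 4.5 now gives $c_\rho\|\nu'\|\le J_\gamma+K\|\nu''\|$, which is impossible for large $\gamma$. □

## 5. Necessity of the Chain Structure

We show that every other network lets a signal change sign or lets two signals change places. We then construct a nonlinear system in which small signals are routed one way and large signals the other.

Consider tokens on the nodes, at most one per node. There are three kinds of moves:

- an *entry* brings a new token along an edge from an input to an empty node;
- a *slide* moves a token along an edge to an empty node;
- an *exit* removes a token along an edge to an output.

The *record* of a sequence of moves is the chronological list of the inputs and outputs used. A *play* is a finite sequence that starts and ends with all nodes empty.

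A play defines a signed permutation matrix $P$. If the token of the $i$th entry leaves at the $j$th exit, then $P_{ji}$ is the product of the signs of the edges it traversed. A *conflict* is a pair of plays with the same record whose matrices satisfy $\det\tilde P=-\det P$.

**Lemma 5.1.** A network without a conflict is a chain network.

*Proof.* Any node can be filled starting from the empty network, and so can any two nodes $v,w$. Indeed, take a simple path from an input to $v$. If $w$ lies on it, fill $v$ and then $w$ along this path. Otherwise fill $w$ first. Symmetrically, any one or two nodes can be emptied.

Consider two sequences of moves with the same record, the same initial occupied set, and the same final occupied set, each set of size at most two. They can be completed to plays by a common beginning and a common ending. Since $\det P$ is the sign of the permutation times the product of all edge signs used, the following are both excluded:

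- the sequences move a single token, with opposite products of edge signs;
- the sequences have the same product of edge signs but interchange the destinations of two tokens.

If an input has edges to two nodes, two entries can fill them in either order. If an output has edges from two nodes, two exits can empty them in either order. Both are excluded, so (C1) holds.

Next consider a simple directed cycle. A token may go around it or stay in place, so the product of its signs is positive. If its length is at least three, tokens on two consecutive nodes can change places, using each edge of the cycle once. This conflicts with making no move. Hence every simple directed cycle is positive and has length two. In particular, (C3) holds.

Fix a node $v$. Its *neighbors* are the nodes joined to it by an edge in either direction. Choose a shortest path $\Gamma$ from an input to $v$, and let $a$ be the vertex preceding $v$. Choose a shortest path from $v$ to an output, and let $b$ be the vertex following $v$.

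No neighbor other than $a$ lies on $\Gamma$. An edge from such a neighbor to $v$ would shorten $\Gamma$, and an edge from $v$ to it would close a cycle of length at least three. We claim the following.

(A) If $w,w'$ are distinct neighbors, both different from $a$, there is no edge $v\to w$.

Suppose that this edge exists. If $v\to w'$ is also an edge, send two tokens in succession along $\Gamma$, either to $w$ and then $w'$, or to $w'$ and then $w$.

Otherwise $w'\to v$ is an edge, and we start with a token on $w'$. In one sequence it moves through $v$ to $w$, and a new token then arrives at $v$ along $\Gamma$. In the other, the new token goes along $\Gamma$ and on to $w$, and the old token then moves to $v$.

In both cases the two sequences use the same edges equally often and interchange the tokens. This proves (A). Reversing all edges and the order of the moves gives its counterpart.

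(B) If $w,w'$ are distinct neighbors, both different from $b$, there is no edge $w\to v$.

If $v$ had three neighbors, one of them would differ from both $a$ and $b$. By (A) and (B) it would not be joined to $v$, which is absurd.

Suppose that $v$ has two neighbors and is attached to an input. Then $a$ is an input, and (A) excludes all edges from $v$ to nodes. So $b$ is an output, and (B) excludes all edges from nodes to $v$, which is again absurd. The same holds if $v$ is attached to an output.

Thus each node has at most two neighbors, and those with two carry no input or output. A component cannot be an undirected cycle, since no input would reach it. This proves (C2). □

Fix $T>0$. Let $B$ and $C$ be the constant matrices with entries $0,\pm1$ prescribed by the network. Call a matrix function $A(t)$ *admissible* if it is polynomial in $t$ and its off-diagonal entries have the strict signs and the zeros of the network throughout $[0,T]$.

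Given a record, assign increasing times in $(0,T)$ to its entries and exits. This defines events $(k_i,s_i)$ and $(l_j,t_j)$. Each $A$ then has a sampled matrix, by (3) and (9).

**Lemma 5.2.** The matrix of every play with this record is a limit of sampled matrices of admissible functions.

*Proof.* Consider piecewise constant matrix functions whose edge entries have the prescribed signs or vanish, and whose other off-diagonal entries vanish. They are $L^1$ limits of admissible functions, so it suffices to use them.

Let $\mathcal S$ be the closure of the set of their transition matrices over an interval. By rescaling, the length of the interval is immaterial, and $\mathcal S$ is a semigroup. It contains all nonnegative diagonal matrices. For an edge $i\to j$ of sign $\varepsilon$, it contains $I+\varepsilon e_je_i^T$, and hence

$$(I-e_ie_i^T)(I+\varepsilon e_je_i^T). \tag{17}$$

This matrix sends $e_i$ to $\varepsilon e_j$ and fixes the other basis vectors, so it performs a slide.

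A sampled matrix depends continuously on the transitions between consecutive events, and these can be chosen independently. We may therefore take them in $\mathcal S$. Let $\Delta_i$ be the diagonal matrix with 1 in position $i$ and a small number $\delta>0$ elsewhere. Use (17) for each slide, and treat the events as follows.

For an entry along an edge $k\to i$ of sign $\varepsilon$, apply $\Delta_i^{-1}$ just before the event and $\Delta_i$ just after it. Signals already present are unchanged. The new signal is $\Delta_iBe_k$, which tends to $\varepsilon e_i$ as $\delta\to0$.

For an exit along an edge $i\to l$ of sign $\varepsilon$, apply $\Delta_i$ just before the event, and $\Delta_i^{-1}$ followed by $I-e_ie_i^T$ just after it. The output reads the functional $e_l^TC\Delta_i$, which tends to $\varepsilon e_i^T$. The $i$th coordinate is then erased.

As $\delta\to0$, each signal follows its token, and the sampled matrix tends to the matrix of the play. □

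From now on, fix a bounded smooth function $\psi$ with $0\le\psi'\le1$ and $\psi(s)=s$ for $|s|\le1$. Put $\psi_\eta(s)=\eta\psi(s/\eta)$, applied to vectors componentwise.

**Lemma 5.3.** If the network has a conflict, there is a conforming system with $U=\{-1,1\}^m$ and a schedule $u^\circ$ with the following properties.

(i) For suitable strictly feasible bands, $u^\circ$ is a Kuhn-Tucker schedule and a local minimizer, with $D=0$ and $J>0$.

(ii) For a suitable Lipschitz reference, $u^\circ$ is a spurious local minimizer of $E$.

*Proof.* Let $P,\tilde P$ be the matrices of a conflict. The orthogonal matrix $\tilde PP^T$ has determinant $-1$, so it has a real eigenvector $g$ with eigenvalue $-1$. Put $w=P^Tg$, so that $\tilde Pw=-g$. By Lemma 5.2, there are admissible $A,\tilde A$ whose sampled matrices satisfy

$$w_i(S^Tg)_i>0\ \text{ if } w_i\ne0,\qquad g_j(\tilde Sw)_j<0\ \text{ if } g_j\ne0. \tag{18}$$

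Discard the events with zero coefficients. Let $G,\tilde G$ be the kernels (3) of $A,\tilde A$.

*The two schedules.* Let $\mu:[0,T]\to R^q$ be a sum of narrow triangular pulses. The $j$th is centered at $t_j$, lies in component $l_j$, and has integral $g_j$. Let $Z_l^\pm$ be the closed support of $\mu_l^\pm$, and set

$$\varphi(s)=\int_0^TG(t,s)^T\mu(t)\,dt.$$

By (18), sufficiently narrow pulses give

$$w_i\varphi_{k_i}(s_i)>0,\qquad \pm\sum_i\tilde G_{lk_i}(t,s_i)w_i<0\ \text{ on } Z_l^\pm. \tag{19}$$

On each interval where $\mu$ is affine, $\varphi$ is the restriction of an entire function, because $A$ is polynomial. Each component therefore changes sign finitely often. Choose a schedule $u^\circ$, without modes of zero duration, such that $u^\circ_k=-\operatorname{sgn}\varphi_k$ wherever $\varphi_k\ne0$.

Obtain $\tilde u$ by reversing $u^\circ_{k_i}$ on $[s_i,s_i+h|w_i|/2]$ for every $i$. For small $h$, the integral of $\tilde u_{k_i}-u_{k_i}^\circ$ over that interval is $hw_i$. Let $\hat z$ solve

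$$\dot{\hat z}=\tilde A\hat z+B(\tilde u-u^\circ),\qquad \hat z(0)=0.$$

By (19), we can fix $h$ so that $\pm(C\hat z)_l<0$ on $Z_l^\pm$.

*The system.* Put $x_0=0$ and $x^\circ(t)=\int_0^tBu^\circ ds$, and define

$$f(x,t)=\tilde A(t)\,(x-x^\circ(t))+(A(t)-\tilde A(t))\,\psi_\eta(x-x^\circ(t)). \tag{20}$$

Assumption 3.1 holds. Each entry of $\partial_xf$ is a convex combination of the corresponding entries of $A$ and $\tilde A$, so the system conforms to the network.

The trajectory of $u^\circ$ is $x^\circ$, with output $y^\circ=Cx^\circ$. Since $\psi_\eta=O(\eta)$, the trajectory of $\tilde u$ is $x^\circ+\hat z+O(\eta)$. Fix $\eta>0$ and $\rho>0$ so that $\delta:=\tilde y-y^\circ$ satisfies

$$\pm\delta_l\le-\rho\quad\text{on } Z_l^\pm. \tag{21}$$

If a schedule $u$ has $\|x-x^\circ\|_\infty\le\eta$, then $z=x-x^\circ$ satisfies $\dot z=Az+B(u-u^\circ)$ exactly. Therefore

$$\int_0^T\mu^T(y-y^\circ)\,dt=\int_0^T\varphi^T(u-u^\circ)\,dt\ge0. \tag{22}$$

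*Proof of (i).* Choose $\theta>0$ with $\theta\|\mu\|_\infty<\rho$. Choose $R_0$ larger than both $\|\delta\|_\infty$ and the Lipschitz constant of $\delta$. Interpreting the distance to the empty set as 1, define

$$\overline r_l=y_l^\circ-\theta\mu_l^++R_0\operatorname{dist}(t,Z_l^+),\qquad \underline r_l=y_l^\circ+\theta\mu_l^--R_0\operatorname{dist}(t,Z_l^-).$$

By (21), $\tilde y$ lies strictly inside these bands. The signed violation of $y^\circ$ is $\theta\mu$, so $J(u^\circ)>0$. Convexity of $L$ in $y$ and (22) show that $u^\circ$ is a local minimizer. In particular it is a Kuhn-Tucker schedule, and $D=0$ by (7).

*Proof of (ii).* Let $\chi_l$ be $-\delta_l/\rho$ truncated to $[-1,1]$. By (21), $\chi_l=\pm1$ on $Z_l^\pm$. Choose $E_0>\|\delta\|_\infty$ and set $r=y^\circ-E_0\chi$. Then $E(u^\circ)=E_0$. The functions $\chi_l$ and $\delta_l$ vanish together and otherwise have opposite signs, so

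$$E(\tilde u)=\max_{l,t}|E_0\chi_l+\delta_l|<E_0.$$

If $\|x-x^\circ\|_\infty\le\eta$, then (22) gives a pair $(l,t)$ with $\mu_l(t)\ne0$ and $\mu_l(t)(y_l-y_l^\circ)(t)\ge0$. At this point $|y_l-r_l|\ge E_0$. Hence $u^\circ$ is a spurious local minimizer. □

We can now state the characterization.

**Theorem 5.1.** For any network, the following statements are equivalent. In (b)-(d), the quantification is over all conforming systems, with time dependence allowed, and over all horizons, initial states, and finite product sets $U$.

(a) The network is a chain network.

(b) For all strictly feasible bands, every run of Algorithm 3.1 either stops at zero cost or satisfies $J(\xi_j)\to0$.

(c) For all strictly feasible bands, the cost (5) has no spurious local minimizer.

(d) For every Lipschitz reference, the peak error (6) has no spurious local minimizer.

*Proof.* Theorems 4.1 and 4.2 show that (a) implies the other statements. If (a) fails, Lemma 5.1 gives a conflict. Lemma 5.3 then refutes (c) and (d). It also refutes (b), because the algorithm started at $u^\circ$ stops there with positive cost. □

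The restriction on the horizon of a Hessenberg system is also needed, even without time dependence.

**Proposition 5.1.** Whenever $\Lambda T>\pi$, there is a time-invariant Hessenberg system with $n=2$ and constant $\Lambda$ that has a spurious local minimizer for some strictly feasible band.

*Proof.* Take $U=\{0,1\}$, $x_0=0$, and

$$\dot x_1=-\Lambda\big(x_2-\psi_\eta(x_2)\big)+u,\qquad \dot x_2=\Lambda x_1,\qquad y=x_2.$$

The Jacobian has norm $\Lambda$. As $\eta\to0$, the output tends uniformly to $\int_0^t\sin(\Lambda(t-s))u(s)\,ds$.

Choose $t_1<T$ with $\pi<\Lambda t_1<2\pi$. For a short initial pulse and small $\eta$, the output $\tilde y$ satisfies $\tilde y(t_1)<0$. Put $\overline r=\tilde y+|\tilde y(t_1)|/2$, and let $\underline r$ be a constant below $\min\tilde y$. This band is strictly feasible. The schedule $u\equiv0$ has output $y\equiv0$ and positive cost.

Any schedule with $\|y\|_\infty\le\eta$ satisfies $\ddot y=\Lambda u\ge0$, so $y\ge0$. Its cost is at least that of $u\equiv0$. □

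## 6. Illustrative Examples

The example of Ref. 1 is

$$\dot x_1=-\gamma_1\sqrt{x_1}+u,\qquad \dot x_2=\gamma_1\sqrt{x_1}-\gamma_2\sqrt{x_2},\qquad y=x_2,$$

with three valve positions. The square root violates the smoothness assumptions, both here and in Ref. 1, at an empty tank. We therefore replace it, below an arbitrarily small level, by a smooth extension with positive bounded derivative.

The network is a chain. For every horizon, Algorithm 3.1 drives the violation of any strictly feasible band to zero. The procedure of Theorem 4.2(iii) approaches the least possible peak deviation from any Lipschitz reference. Both statements remain true for any number of tanks in series and for all smooth outflow laws with positive derivative and at most linear growth. One may also prescribe a band for the first tank and add an independent valve at the last.

Small changes of structure remove the guarantee. With three tanks fed at the top, outputs at the first and third tanks give a chain network. Outputs at the second and third violate (C2). A single valve that diverts a flow between two measured tanks violates (C1). In these cases Theorem 5.1 gives spurious minima for some conforming dynamics, though not necessarily for Torricelli's law.

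Finally, chains do not prevent spurious minima in least-squares tracking. Consider the one-node system

$$\dot x=-x+\psi_\eta(x)+u,\qquad x(0)=0,\qquad u\in\{0,1\},\qquad J=\int_0^2(x-1+t)^2dt.$$

If $\|x\|_\infty\le\eta$, then $\dot x=u$, so $x$ is nondecreasing and $\int_0^2x(t)(1-t)\,dt\le0$. Hence $u\equiv0$ is a local minimizer. In the limit $\eta\to0$, however, an initial pulse of length $h$ changes the cost by

$$-2h\int_0^2e^{-t}(1-t)\,dt+O(h^2)=-4e^{-2}h+O(h^2).$$

For small $h$, and then small $\eta$, the cost decreases. The local minimizer is thus spurious.

## 7. Conclusions

For band tracking and peak tracking, the signed network decides whether local search is guaranteed to be global. On chain networks, the linearized and exact responses have sign-equivalent samples. As a result, mode insertion drives the violation of strictly feasible bands to zero from every starting point, and the maximum principle certifies global minimality of the peak error. On every other network, some time-dependent nonlinearity routes small and large signals differently and creates a spurious minimum. For Hessenberg systems the guarantee holds when $\Lambda T<\pi$ and can fail when $\Lambda T>\pi$.

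Two questions remain open here: explicit estimates of the constant in (15), and whether every network that is not a chain network has a time-invariant counterexample.
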